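# Minimax Estimation and Prediction of Mixing Time Series on Expanding Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu (2026) bounds the error of a ReLU network fitted to a geometrically $\beta$-mixing autoregression whose domain and range grow like $n^K$. The bound worsens with $K$, and this is conjectured to reflect the difficulty of the problem. We find the minimax rates for estimation and prediction, up to logarithms, when the order is $d\ge2$, the innovations are normal, and the Lipschitz constant is an integer $L\ge5d$. The exponent of $n$ depends on $\kappa=C_\beta/\log L$, where $C_\beta$ is the exponential mixing rate. For smoothness $r$, and throughout the range of $K$ considered there, the expanding domain has a polynomial cost in $L_2$ if and only if $\kappa<2r/d$. Prediction remains consistent for every $K$, but its optimal rate can fall to $n^{-\kappa/(1+\kappa)}$, however smooth the model is. The lower bounds come from a smooth autoregression that amplifies noise at the largest possible rate during rare excursions of bounded duration.

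***Keywords:*** Forecasting, Minimax lower bound, Nonparametric autoregression, Absolute regularity

***2020 Mathematics Subject Classification codes:*** 62G08, 62C20, 62M10, 62M20

## 1 Introduction

A regression function of $d$ variables with smoothness $r$ can be estimated with squared error of order $n^{-2r/(2r+d)}$, and no faster (Stone, 1982). The same exponent appears in nonparametric autoregression (Hoffmann, 1999). Under geometric $\beta$-mixing, blocking arguments lose only logarithmic factors (Yu, 1994; Barrera and Gobet, 2021). Kurisu et al. (2025) and Kengne and Wade (2024) proved near-minimax results for deep networks in stable autoregressions. In these works the mixing rate and the Lipschitz constant do not affect the exponent.

Recently, Wu (2026) allowed the domain $[-B_n,B_n]^d$ and the range of the mean function to grow, with $B_n\asymp n^K$. For $K<1/(2r+2d+2)$, Theorem 3.3 of that paper gives a squared $L_2$ error whose leading term is, up to logarithms,
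$$
n^{2rK-\frac{r}{r+d}(1-2K)}. \tag{1}
$$
This bound is the basis of the forward bootstrap prediction intervals developed there. It stops tending to zero at the end of the range of $K$. The remark after the theorem conjectures that the deterioration comes from the difficulty of estimating a function on a fast-growing domain.

For independent data such an effect is expected. A uniform design on the cube reduces the sample size per unit volume to order $n/B_n^d$, and heavy-tailed designs are known to slow convergence (Kohler et al., 2009). In an autoregression, however, the design is produced by the mean function itself. A lower bound needs a function with bounded derivatives that spreads unit noise over a large region, while the series forgets its past at a prescribed rate.

We determine how far this is possible. Suppose that the mean function is $L$-Lipschitz and $\beta(j)\le C_\beta'e^{-C_\beta j}$, and put $\kappa=C_\beta/\log L$. For $d\ge2$, integer $L\ge5d$ and $K\le1/(2r+d)$, the minimax squared error is, up to logarithms,
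$$
n^{-\frac{2r}{2r+d}}\;B_n^{\frac{d(2r-\kappa d)_+}{2r+d}}. \tag{2}
$$
Thus (1) can always be improved by a power of $n$, and the conjectured effect is real exactly when $\kappa<2r/d$. We also find the minimax rate for the predictive distribution for every $K>0$, and show that slow rates occur for a single series that does not depend on $n$. To our knowledge, these are the first minimax exponents for nonparametric autoregression that depend on the constant in a geometric mixing bound.

Several ingredients have classical sources. Lemma 3.1 combines the counting bound for mixing times (Levin and Peres, 2017, Chapter 7) with the idea of bounding entropy by a Lipschitz constant (Bowen, 1971). Our estimator is penalized least squares over nets (Barron et al., 1999). The last step of the lower bound is Assouad's method (Tsybakov, 2009). Noise amplification in nonlinear prediction was studied by Yao and Tong (1994), and our example is an excitable system in the sense of Lindner et al. (2004). The main new step is a construction that attains the counting bound and meets the mixing constraint at every lag.

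Section 2 defines the model class, Section 3 gives the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Mixing Autoregressions on Expanding Domains

We observe $\bar Y_n=(Y_{1-d},\ldots,Y_n)$ from the stationary series
$$
Y_t=f(\mathbf Y_{t-1})+\epsilon_t,\qquad \mathbf Y_t=(Y_t,\ldots,Y_{t-d+1}), \tag{3}
$$
where $\epsilon_t$ is standard normal and independent of the past. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$.

For bounded $f$, the chain $\mathbf Y_t$ satisfies Doeblin's condition in $d$ steps. It is therefore uniformly ergodic, with a unique stationary law $\pi=\pi_f$. If $P$ is its transition kernel, the $\beta$-mixing coefficients of $\{Y_t\}$ are (Davydov, 1973)
$$
\beta(j)=\int d_{TV}\big(P^{j+d-1}(\mathbf y,\cdot),\pi\big)\,\pi(d\mathbf y),\qquad j\ge1. \tag{4}
$$

**Definition 1.** Fix $r\ge1$ and positive constants $K,L,M,C_\beta,C_\beta'$, and let $B_n=n^K$. The class $\mathcal F_n$ consists of the functions $f:\mathbb R^d\to\mathbb R$ satisfying the following conditions.

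- **A1.** $|f(\mathbf x)-f(\mathbf y)|\le L\|\mathbf x-\mathbf y\|$. If $r>1$, write $r=k_0+\alpha$ with $k_0\in\mathbb N$ and $0<\alpha\le1$. Then the partial derivatives of orders $2,\ldots,k_0$ are bounded by $M$, and those of order $k_0$ are $\alpha$-Hölder with constant $M$.
- **A2.** $\beta(j)\le C_\beta'e^{-C_\beta j}$ for all $j\ge1$.
- **A3.** $\|f\|_\infty\le B_n/2$.

These conditions imply A1–A3 of Wu (2026), since $\mathbb P(\max_{1\le t\le n}|Y_t|\ge B_n)\le2ne^{-B_n^2/8}$. We consider three minimax risks:
$$
\begin{aligned}
\mathcal E_n&=\inf_{\hat f}\sup_{f\in\mathcal F_n}\mathbb E\int(\hat f-f)^2\,d\pi_f,\\
\mathcal T_n&=\inf_{\hat f}\sup_{f\in\mathcal F_n}\mathbb E\int\min\{(\hat f-f)^2,1\}\,d\pi_f,\\
\mathcal P_n&=\inf_{\hat F}\sup_{f\in\mathcal F_n}\mathbb E\sup_y\big|\hat F(y)-\mathbb P(Y_{n+1}\le y\mid\bar Y_n)\big|.
\end{aligned}
$$
Here $\hat F$ ranges over distribution functions computed from the data. The first and third losses correspond to Theorems 3.3 and 3.6 of Wu (2026).

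Let $\gamma=r/(2r+d)$. For $q\in\{1,2\}$ and $\kappa>0$, define
$$
N(\kappa)=\min\{B_n^d,\;n^{1/(1+\kappa)}\},\qquad
\psi_q(\kappa)=n^{-q\gamma}N(\kappa)^{(q\gamma-\kappa(1-q\gamma))_+},
$$
and let $\psi_q(\infty)=n^{-q\gamma}$. We write $x_n\lessapprox y_n$ if $x_n\le(\log n)^Cy_n$ for all large $n$, and $x_n\approx y_n$ if this holds in both directions. Constants $C$ depend only on $d$ and the parameters of Definition 1.

## 3 Minimax Rates for Estimation and Prediction

### 3.1 Upper bounds

A fast-mixing series must reach most of its stationary mass in a few steps, and a Lipschitz recursion cannot reach many places in a few steps. This gives a bound that does not involve $B_n$. By a *unit cube* we mean a set $\mathbf z+[0,1)^d$ with $\mathbf z\in\mathbb Z^d$.

**Lemma 3.1.** *For $f\in\mathcal F_n$ and $j\ge1$, there is a family of at most $Cj^{3d/2}\lceil L\rceil^j$ unit cubes whose union has $\pi_f$-mass at least $1-(C_\beta'+1)e^{-C_\beta j}$.*

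Let $\mathcal Q$ be the family of unit cubes meeting $[-B_n,B_n]^d$. For $Q\in\mathcal Q$ and an integer $k\ge0$, consider the functions satisfying A1 and A3. Let $\mathcal G_{Q,k}$ be a minimal subset of them that is a $2^{-k}$-net in the supremum norm on $Q$.

A ball of $r$-Hölder functions on $Q$ has $\delta$-entropy $O(\delta^{-d/r})$ (Kolmogorov and Tikhomirov, 1961). Allowing for the unknown level of the function, $\log|\mathcal G_{Q,k}|\le C(2^{kd/r}+\log n)$. We can therefore choose $W_k=C_1(2^{kd/r}+\log n)$ such that
$$
\sum_{Q,k}|\mathcal G_{Q,k}|e^{-W_k}\le\delta_n:=\frac1{nB_n^2}. \tag{5}
$$

> **Algorithm 1: Estimation cube by cube.**
>
> 1. On each $Q\in\mathcal Q$ containing one of the design points $\mathbf Y_0,\ldots,\mathbf Y_{n-1}$, let $\hat f$ minimize $\sum_{t:\mathbf Y_{t-1}\in Q}(Y_t-g(\mathbf Y_{t-1}))^2+8W_k$ over $k\ge0$ and $g\in\mathcal G_{Q,k}$.
> 2. Elsewhere, let $\hat f$ be the response at the nearest design point, clipped to $[-B_n/2,B_n/2]$.

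The algorithm does not use the mixing constants.

**Lemma 3.2.** *For $f\in\mathcal F_n$, $Q\in\mathcal Q$ and $q\in\{1,2\}$,*
$$
\mathbb E\int_Q\min\{|\hat f-f|,1\}^q\,d\pi\le C(\log n)^2\,\pi(Q)\min\{1,(n\pi(Q))^{-q\gamma}\}.
$$
*If $d\ge2$, then also*
$$
\mathbb E\int(\hat f-f)^2d\pi\le C\log n\;\mathbb E\int\min\{(\hat f-f)^2,1\}d\pi+C(\log n)^2\frac{B_n^d}{n}.
$$

**Theorem 3.3.** *Let $\bar\kappa=C_\beta/\log\lceil L\rceil$, with $\bar\kappa=\infty$ if $L\le1$. Then $\mathcal T_n\lessapprox\psi_2(\bar\kappa)$ and $\mathcal P_n\lessapprox\psi_1(\bar\kappa)$. If $d\ge2$, then $\mathcal E_n\lessapprox\psi_2(\bar\kappa)+B_n^d/n$.*

*The prediction bound is attained by fitting $\hat f$ to the first half of the sample and simulating forward from $\mathbf Y_n$ with normal innovations. It also holds in total variation for the joint predictive law of any fixed number of future values.*

### 3.2 Lower bounds

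From now on $d\ge2$, $L\ge5d$ and $\kappa=C_\beta/\log L$. We build a series that usually behaves like white noise. With probability roughly $e^{-C_\beta J}$, large innovations start it up a *ladder* of $J$ stages. Each step multiplies volume by $L$, so the state at the top is spread over roughly $L^J$ unit cubes. The two most recent lags act as a clock that forces every excursion to end.

Let $\theta=L^{1/d}$. Then
$$
\theta^{d-2}(\theta-1)>2.
$$
For $d=2$ this follows from $\theta\ge\sqrt{10}$, and it is clear when $d\ge3$ and $\theta>2$. In the remaining case the left side equals $L(\theta-1)/\theta^2\ge L\log L/(4d)>2$. Hence we can fix $0<\eta\le1/(2L)$ such that
$$
w:=\theta/L+3\eta\quad\text{satisfies}\quad 1/\theta+w<1-w. \tag{6}
$$

For later use we allow a fixed *background* function $f_\flat$, with compact support and values in $[0,T]$. For the minimax bounds, $f_\flat=0$ and $T=0$. For a large integer $J$, let $\ell=\lceil2\log J\rceil$ and $v=(1-L^{-2})^{-1}$, and define $a>0$ by
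$$
va^2/2-Ta=C_\beta J+(6C_\beta+2)\log J. \tag{7}
$$
Thus $a\asymp\sqrt J$. Put $c_s=a\theta^s$ and $e_s=aL^{-s}$ for $s\ge0$, and $c_s=0$ for $s<0$. The stages are the cubes
$$
U_s=\{\mathbf y:\|\mathbf y-\mathbf c_s\|\le wc_s\},\qquad \mathbf c_s=(c_s,\ldots,c_{s-d+1}),\qquad 0\le s\le J.
$$
By (6) they are disjoint. For large $J$ their union $U$ does not meet the support of $f_\flat$.

Let $i(s)=1$ for $s<\ell$ and $i(s)=d$ for $s\ge\ell$. For $0\le s<J$ and $\mathbf x=\mathbf y-\mathbf c_s$, define
$$
F_s(\mathbf y)=\Big(c_{s+1}-e_{s+1}+L\min\{x_1,\;x_{i(s)},\;2\eta c_s-\|\mathbf x\|\}\Big)_+. \tag{8}
$$
The term $x_1$ controls the probability of a long excursion, the term $x_d$ expands volume, and the last term localizes the function. Each $F_s$ is $L$-Lipschitz and vanishes unless $\|\mathbf x\|<(w-\eta)c_s$.

Let $\varphi$ be a smooth even probability density supported in $[-1,1]^d$, let $\varphi_b=b^{-d}\varphi(\cdot/b)$, and set
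$$
f^\circ=\Big(\max_{s<J}F_s\Big)*\varphi_b .
$$
This function is $L$-Lipschitz. Its derivatives of order $i\ge2$ are $O(b^{1-i})$, and for $r>1$ its Hölder constant in A1 is $O(b^{1-r})$. We fix $b$, independently of $J$, so that A1 holds with $M/2$. For large $J$ we have $b\le\eta a/2$. Then $f^\circ$ equals $F_s*\varphi_b$ on $U_s$ for $s<J$, vanishes elsewhere, and lies between $0$ and $2c_J$.

To verify A2 we use the following notion.

**Definition 2.** A *trigger* with window $\ell_0$ and reach $R_0\ge\ell_0\ge d$ is a family of events $E_t=\{(\epsilon_t,\ldots,\epsilon_{t+\ell_0})\in E\}$, $t\in\mathbb Z$. It *covers* time $u$ if $E_t$ occurs for some $t\in[u-R_0,u]$. Its *cost* is $2\mathbb P(E_0)\lambda e^{C_\beta\lambda}$, where $\lambda=R_0+3\ell_0+1$.

**Lemma 3.4.** *Consider finitely many triggers, ordered so that both windows and reaches are nondecreasing, with total cost $\sigma<1$. If every time $u$ with $f(\mathbf Y_u)\ne0$ is covered, then $\beta(j)\le\frac{\sigma}{1-\sigma}e^{-C_\beta j}$ for all $j\ge1$.*

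**Lemma 3.5.** *Let $f=f_\flat+f^\circ+g$, where $g$ is bounded, measurable and zero outside $U_J$. As $J\to\infty$, the following hold uniformly in $g$.*

1. *All times $u$ with $\mathbf Y_u\in U$ are covered by two triggers with window $\ell$ and reaches $\ell$ and $J$. Their total cost tends to zero.*
2. *$\pi_f(U)\to0$ and $d_{TV}(\pi_f,\pi_{f_\flat})\to0$. Eventually $\pi_f(U_J)\le e^{-C_\beta J}$.*
3. *Let $\mathcal R=\{\mathbf y:\|\mathbf y\|\le\eta a/2\}$. There is a cube $V\subset U_J$ of volume $L^{J-\ell}$ with the following property. From any $\mathbf Y_{-1}\in\mathcal R$, the paths with $\mathbf Y_s\in U_s$ for all $0\le s<J$ give $\mathbf Y_J$ a density on $V$ of at least*
$$
\underline p=J^{-C}e^{-Ta}e^{-C_\beta J}L^{-J}.
$$
*The sub-probability law of these paths does not depend on $g$.*

Parts 2 and 3 show that Lemma 3.1 is essentially attained. We now put the unknown part of the mean function in $V$.

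**Lemma 3.6.** *Let $J$ be large and $n\ge L^{(1+\kappa)J}$, and put*
$$
\Delta_q=J^{-C}e^{-Ta}L^{-\kappa J}\big(L^{(1+\kappa)J}/n\big)^{q\gamma}.
$$
*There is a finite family of smooth functions $g_\omega$, with values in $[0,1]$ and support in $V$, that satisfy A1 with $M/2$. For $f_\omega=f_\flat+f^\circ+g_\omega$, every estimator $\hat f$ and every $\hat F$ satisfy*
$$
\max_\omega\mathbb P_\omega\Big(\int\min\{(\hat f-f_\omega)^2,1\}d\pi_{f_\omega}\ge\Delta_2\Big)\ge\frac14,
$$
$$
\max_\omega\mathbb E_\omega\sup_y|\hat F(y)-\mathbb P_\omega(Y_{n+1}\le y\mid\bar Y_n)|\ge\Delta_1.
$$

**Theorem 3.7.** *Let $d\ge2$ and $L\ge5d$. For all $r\ge1$ and all $K,M,C_\beta,C_\beta'>0$,*
$$
\psi_2(\kappa)\lessapprox\mathcal T_n\le\mathcal E_n,\qquad\psi_1(\kappa)\lessapprox\mathcal P_n.
$$
*If $L$ is an integer, then with $N=\min\{B_n^d,n^{1/(1+\kappa)}\}$,*
$$
\mathcal T_n\approx n^{-\frac{2r}{2r+d}}N^{\frac{(2r-\kappa d)_+}{2r+d}},\qquad
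\mathcal P_n\approx n^{-\frac{r}{2r+d}}N^{\frac{(r-\kappa(r+d))_+}{2r+d}}.
$$
*If in addition $K\le1/(2r+d)$, then $\mathcal E_n$ has the order (2), up to logarithms.*

**Remark 1 (Comparison with Wu, 2026).** The range $K\le1/(2r+d)$ contains the whole range of (1). For example, take $d=r=2$ and $K=0.05$. Then (1) is $n^{-1/4}$, whereas the minimax exponent rises linearly from $3/5$ to $2/3$ as $\kappa$ goes from $0$ to $2$. The estimation lower bound holds with probability at least $1/4$, so it also limits high-probability statements such as (1).

**Remark 2 (Prediction).** If $\kappa\ge r/(r+d)$, no polynomial growth of the domain changes the prediction exponent. Otherwise the rate deteriorates until $K=1/(d(1+\kappa))$, and then stays at
$$
n^{-C_\beta/(C_\beta+\log L)},
$$
which involves neither $r$ nor $d$. For $d=r=2$, $L=10$ and $K\ge1/2$, the exponent is $1/3$ when $C_\beta=1.2$ and about $0.04$ when $C_\beta=0.1$.

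**Remark 3 (Additional tail conditions).** Suppose we also impose $\pi(\|\mathbf y\|>x)\le Cx^{-1/K}$ for all $x\ge1$. Then the unit cubes in $[-2^j,2^j]^d$ can replace those of Lemma 3.1, and the proof of Theorem 3.3 applies with $\bar\kappa=1/(Kd)$. This restores the classical estimation rate for $K\le1/(2r+d)$. Our lower bound therefore uses the freedom of the model to change with $B_n$, and concerns what smoothness, mixing and a range bound can guarantee by themselves.

The dependence of the exponent on $\kappa$ also appears for a fixed series.

**Theorem 3.8.** *Let $d\ge2$ and $L\ge5d$. For every sequence of predictive distribution estimators $\hat F_n$, there are a smooth function $f_0$ on $\mathbb R^d$ satisfying A1 and a stationary solution of (3) with mean function $f_0$ satisfying A2, such that*
$$
\mathbb E\sup_y|\hat F_n(y)-\mathbb P(Y_{n+1}\le y\mid\bar Y_n)|\ge n^{-\kappa/(1+\kappa)-o(1)}
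$$
*along a subsequence.*

## 4 Discussion

On an expanding domain, the statistical difficulty is set by two competing rates. The recursion can spread its state at rate $\log L$, and it must forget that state at rate $C_\beta$. Their ratio determines the minimax exponent, so no estimator, neural or otherwise, can have the classical rate under geometric mixing and smoothness alone.

Several questions remain. For non-integer $L$, our bounds differ through $\log L$ and $\log\lceil L\rceil$. The lower bound does not cover $1<L<5d$, nor $d=1$, where there is no second lag to serve as a clock. For large $K$ we determine the truncated estimation risk but not the untruncated one. Finally, the prediction upper bound uses the known normal innovation law, and we have not shown that a fully connected ReLU network trained by least squares matches Algorithm 1. The lower bounds apply to every estimator, and to every larger model containing the normal law.

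## References

Barrera, D. and Gobet, E. (2021). Generalization bounds for nonparametric regression with β-mixing samples. arXiv:2108.00997.

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113.

Bowen, R. (1971). Entropy for group endomorphisms and homogeneous spaces. *Trans. Amer. Math. Soc.* 153.

Davydov, Yu. A. (1973). Mixing conditions for Markov chains. *Theory Probab. Appl.* 18.

Hoffmann, M. (1999). On nonparametric estimation in nonlinear AR(1)-models. *Statist. Probab. Lett.* 44.

Kengne, W. and Wade, M. (2024). Deep learning from strongly mixing observations: Sparse-penalized regularization and minimax optimality. arXiv:2406.08321.

Kohler, M., Krzyżak, A. and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *J. Statist. Plann. Inference* 139.

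Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. (2)* 17.

Kurisu, D., Fukami, R. and Koike, Y. (2025). Adaptive deep learning for nonlinear time series models. *Bernoulli* 31.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

Lindner, B., García-Ojalvo, J., Neiman, A. and Schimansky-Geier, L. (2004). Effects of noise in excitable systems. *Phys. Rep.* 392.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, K. (2026). Prediction inference of time series with standard ReLU deep neural networks. arXiv:2608.15362.

Yao, Q. and Tong, H. (1994). Quantifying the influence of initial values on non-linear prediction. *J. Roy. Statist. Soc. B* 56.

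Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

## Appendix A: Proof

### A.1 Proof of Lemma 3.1

Let $t=j+d-1$ and $R^2=2(C_\beta+1)t$. By (4), some $\mathbf y_0$ satisfies $d_{TV}(P^t(\mathbf y_0,\cdot),\pi)\le\beta(j)$. Start the chain at $\mathbf y_0$. The first $t$ innovations lie in $[-R,R]$ except with probability $2te^{-R^2/2}\le e^{-C_\beta j}$.

If a set $S$ has diameter at most $D$, then $f(S)$ lies in an interval of length $LD$. We can split $S$ into $\lceil L\rceil$ parts on each of which $f$ varies by at most $D$. For each part, the successors $(f(\mathbf y)+e,y_1,\ldots,y_{d-1})$ with $|e|\le R$ form a set of diameter at most $D+2R$.

By induction, the states reachable in $t$ steps are covered by $\lceil L\rceil^t$ sets of diameter at most $2Rt$. Each of them meets at most $(2Rt+2)^d$ unit cubes. ∎

### A.2 Proof of Lemma 3.2

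Let $n_Q$ be the number of design points in $Q$. With sums taken over the $t$ with $\mathbf Y_{t-1}\in Q$, put
$$
S(g)=\sum(g-f)^2(\mathbf Y_{t-1}),\qquad Z(g)=\sum(g-f)(\mathbf Y_{t-1})\epsilon_t .
$$
By successive conditioning, $\exp(\pm Z/2-S/8)$ has mean one. By (5), outside an event of probability $2\delta_n$, we have $|Z(g)|\le S(g)/4+2W_k$ for all $Q$, $k$ and $g\in\mathcal G_{Q,k}$.

Up to a term free of $(k,g)$, the criterion in Algorithm 1 is $S-2Z+8W_k$. It then lies between $\frac12(S+8W_k)$ and $\frac32(S+8W_k)$. So on every nonempty cube the minimizer $(\hat k,\hat g)$ satisfies
$$
S(\hat g)+8W_{\hat k}\le3n_Q4^{-k}+24W_k\qquad\text{for all }k\ge0. \tag{9}
$$

Now retain every $\lceil C_2\log n\rceil$-th design point, which leaves $m\asymp n/\log n$ points. For large $C_2$, A2 shows that their joint law is within $\delta_n$ of $\pi^{\otimes m}$ in total variation. A random variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Hence, outside a further event of probability $2\delta_n$,
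$$
\frac m2\int_Q\min\{(g-f)^2,1\}d\pi\le S(g)+W_k\qquad\text{for all }Q,\ k,\ g\in\mathcal G_{Q,k}.
$$
Also $\mathbb P(n_Q=0)\le e^{-m\pi(Q)}+\delta_n$ and $\mathbb En_Q=n\pi(Q)$. Together with (9), these facts give, for every $k$,
$$
\mathbb E\int_Q\min\{(\hat f-f)^2,1\}d\pi\le C\log n\,\big(\pi(Q)4^{-k}+W_k/n\big).
$$
If $n\pi(Q)\ge1$, take $2^k\asymp(n\pi(Q))^\gamma$. Otherwise use the trivial bound $\pi(Q)$. This proves the first claim for $q=2$, and the Cauchy–Schwarz inequality gives $q=1$.

For the second claim, we also exclude the event $\max_t|\epsilon_t|>C\sqrt{\log n}$, which has probability at most $\delta_n$. On a nonempty cube, (9) with $k=0$ gives a design point at which $(\hat g-f)^2\le3+24W_0$, and both functions are $L$-Lipschitz. So, with $D(\mathbf y)$ the distance to the nearest design point, both steps of the algorithm give
$$
|\hat f-f|\le C\sqrt{\log n}+LD.
$$
We always have $|\hat f-f|\le B_n$. Therefore, off the excluded events,
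$$
(\hat f-f)^2\le C\log n\,\min\{(\hat f-f)^2,1\}+C\min\{D,B_n\}^2\,\mathbb 1\{D>1\}.
$$

For $1\le h\le B_n$, partition $[-B_n,B_n]^d$ into at most $C(B_n/h)^d$ cells of diameter at most $h$. Since $xe^{-mx}\le1/m$,
$$
\mathbb E\,\pi\{\mathbf y\in[-B_n,B_n]^d:D(\mathbf y)>h\}\le C(B_n/h)^d/m+\delta_n.
$$
Use this at $h=1$ and integrate it against $2h\,dh$. For $d\ge2$ the total is at most $CB_n^d\log n/m$. The excluded events and the complement of $[-B_n,B_n]^d$ contribute at most $B_n^2(5\delta_n+2de^{-B_n^2/8})=O(1/n)$. ∎

### A.3 Proof of Theorem 3.3

Put $u=q\gamma\in(0,1)$. By Lemma 3.2, we need to bound $\sum_{Q\in\mathcal Q}\pi(Q)\min\{1,(n\pi(Q))^{-u}\}$. By Hölder's inequality, a family of at most $N'$ cubes with total mass at most $p$ contributes at most
$$
\min\{p,\;p^{1-u}(N'/n)^u\}.
$$

For $1\le j\le\lceil\log n/C_\beta\rceil$, let layer $j$ consist of the cubes of $\mathcal Q$ that belong to the $j$-th family of Lemma 3.1 and to no earlier one. The cubes in no layer have total mass $O(1/n)$. If $L\le1$, the layers contain only polylogarithmically many cubes, and the sum is $\lessapprox n^{-u}$.

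Otherwise let $x=\lceil L\rceil^j$ and $N=N(\bar\kappa)$. Layer $j$ has mass $O(x^{-\bar\kappa})$ and, up to logarithms, at most $\min\{x,B_n^d\}$ cubes. Its contribution is therefore, up to logarithms, at most
$$
\min\big\{x^{-\bar\kappa},\;n^{-u}x^{-\bar\kappa(1-u)}\min\{x,B_n^d\}^u\big\}.
$$
If $x\le N$, or if $x>N=B_n^d$, the second entry is at most $\psi_q(\bar\kappa)$. If $x>N=n^{1/(1+\bar\kappa)}$, the first entry is at most $N^{-\bar\kappa}=n^{-u}N^{u-\bar\kappa(1-u)}\le\psi_q(\bar\kappa)$. Summing over the layers gives
$$
\mathbb E\int\min\{|\hat f-f|,1\}^qd\pi\lessapprox\psi_q(\bar\kappa). \tag{10}
$$
This and Lemma 3.2 prove the bounds on $\mathcal T_n$ and $\mathcal E_n$.

For prediction, fit $\hat f$ to the first half of the sample, which changes (10) only by a constant factor. Couple the true and simulated futures maximally, one step at a time. The probability that they separate within $j$ steps is at most
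$$
\sum_{i=0}^{j-1}\mathbb E\min\{|\hat f-f|(\mathbf Y_{n+i}),1\}.
$$
Each term is at most the left side of (10) with $q=1$, plus $\beta(\lfloor n/2\rfloor-d)$. ∎

### A.4 Proof of Lemma 3.4

Take two stationary series $Y$ and $Y'$ that are independent up to time $0$ and share their innovations afterwards. By (4),
$$
\beta(j)\le\mathbb P(\mathbf Y_{j+d-1}\ne\mathbf Y'_{j+d-1}).
$$
Let trigger $i$ have window $\ell_i$, reach $R_i$ and probability $p_i$, and put $\lambda_i=R_i+3\ell_i+1$. Call $(i,t)$ an *occurrence* if its event at time $t$ holds for either series. This has probability at most $2p_i$. Occurrences with disjoint windows $[t,t+\ell_i]$ are independent.

Suppose that $f$ vanishes at the states of both series at times $u,\ldots,u+d-1$, for some $0\le u\le j-1$. Then the two states agree from time $u+d$ on. So if the coupling fails, the intervals $[t-d,t+R_i]$ of finitely many occurrences cover $\{0,\ldots,j-1\}$.

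Go through these occurrences in decreasing order of $i$, and keep one whenever its window is disjoint from those already kept. The window of a discarded occurrence meets that of a kept occurrence whose window length and reach are at least as large. Hence the enlarged intervals $[t-2\ell_i,t+R_i+\ell_i]$ of the kept occurrences still cover $\{0,\ldots,j-1\}$. Such an interval contains $\lambda_i$ integers.

Choose a kept interval containing $0$, then one containing the first uncovered integer to its right, and so on until $j-1$ is covered. The chosen types satisfy $\lambda_{i_1}+\cdots+\lambda_{i_k}\ge j$. Given the earlier choices, an interval of type $i$ has at most $\lambda_i$ possible positions. A union bound and independence give
$$
\beta(j)\le\sum_{k\ge1}\ \sum_{\lambda_{i_1}+\cdots+\lambda_{i_k}\ge j}\ \prod_{l=1}^k2p_{i_l}\lambda_{i_l}\le e^{-C_\beta j}\sum_{k\ge1}\sigma^k.\qquad∎
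$$

### A.5 Proof of Lemma 3.5

Throughout, $J$ is large. Since $L/\theta\ge\sqrt{10}>e$, we have $L^{-\ell}\le(\theta/L)^\ell\le J^{-2}\le a^{-2}$.

*The clock.* By (6), every $\mathbf y\in U_s$ satisfies $y_2<(1-w)c_s\le y_1$. So if $\mathbf Y_u\in U_s$ and $\mathbf Y_{u+1}\in U_{s'}$, then
$$
(1-w)c_s\le Y_u<(1-w)c_{s'},
$$
and hence $s'>s$. Call a maximal stretch of consecutive times spent in $U$ a *run*. Whatever the innovations are, a run has at most $J+1$ states, and its stage after $l$ steps is at least $l$.

*Part 1.* If a run starts at time $t$, then $f(\mathbf Y_{t-1})\le T$, and so
$$
(1-w)a\le Y_t\le T+\epsilon_t. \tag{11}
$$
As $w<1/2$, the event $H_t=\{\epsilon_t\ge a/2\}$ occurs. We claim that if the run also contains $t+\ell$, then
$$
G_t=\Big\{\sum_{l=0}^\ell L^{-l}\epsilon_{t+l}\ge av-\frac2a-T\Big\}\cup\Big\{\max_{0\le l\le\ell}\epsilon_{t+l}\ge\sqrt v\,a\Big\}
$$
occurs.

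Let $A_s=Lc_s-c_{s+1}+e_{s+1}$. This sequence increases, because $(L-\theta)(\theta-1)>1$ and $e_{s+1}<c_s$. By (8), $F_s\le(Ly_1-A_s)_+$. The mollified right side is a nondecreasing function of $Ly_1-A_s$, and it equals $Ly_1-A_s$ once this is at least $Lb$. Therefore
$$
f(\mathbf y)\le\max\{Ly_1-A_s,\;Lb\},\qquad\mathbf y\in U_s,\ s<J. \tag{12}
$$

Suppose first that the maximum in (12) equals $Lb$ at some time $t+l$ with $l<\ell$. The next state has stage at least $1$, so $\epsilon_{t+l+1}\ge(1-w)\theta a-Lb$. By (6), $(1-w)\theta>1+1/L>\sqrt v$. Hence $G_t$ occurs.

Otherwise $Y_{t+l+1}\le LY_{t+l}-A_l+\epsilon_{t+l+1}$ for all $l<\ell$. Multiply by $L^{-l-1}$, sum over $l$, and use (11) and $Y_{t+\ell}>0$. This gives
$$
T+\sum_{l=0}^\ell L^{-l}\epsilon_{t+l}\ge\sum_{l=0}^{\ell-1}L^{-l-1}A_l=a\sum_{l=0}^\ell L^{-2l}-a(\theta/L)^\ell\ge av-\frac2a,
$$
which proves the claim.

The normal sum in $G_t$ has variance at most $v$. The Gaussian tail bound and (7) give
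$$
\mathbb P(H_t)\le e^{-a^2/8},\qquad
\mathbb P(G_t)\le(\ell+9)e^{-va^2/2+Ta}=(\ell+9)J^{-6C_\beta-2}e^{-C_\beta J}.
$$
Give $H$ reach $\ell$ and $G$ reach $J$. Together they cover all times spent in $U$. Their costs are $J^{O(1)}e^{-a^2/8}$ and $O(J^{-1}\log J)$, and both tend to zero.

*Part 2.* By Part 1, $\pi_f(U)\le(\ell+1)\mathbb P(H_0)+(J+1)\mathbb P(G_0)\to0$.

Consider a run starting at $t$ for which $G_t$ fails. It has at most $\ell$ states. By (11) and (12), $Y_t\le2a$ and $Y_{u+1}\le LY_u+2a$ within the run. Its values are thus at most $4aL^\ell<(1-w)c_J$, and it does not reach $U_J$. Hence $\pi_f(U_J)\le(J+1)\mathbb P(G_0)\le e^{-C_\beta J}$.

Choose $k$ such that $k$ steps of the chain with mean function $f_\flat$ contract total variation by a factor $1/2$. Started from $\pi_f$ with common innovations, the chains with mean functions $f$ and $f_\flat$ separate within $k$ steps with probability at most $k\pi_f(U)$. The triangle inequality gives $d_{TV}(\pi_f,\pi_{f_\flat})\le2k\pi_f(U)\to0$.

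*Part 3.* The paths in question use $f$ only on $\mathcal R$ and $U_0,\ldots,U_{J-1}$, so their law does not depend on $g$.

Write $X_s=Y_s-c_s$, $\mathbf X_s=\mathbf Y_s-\mathbf c_s$, and
$$
\zeta_0=X_0,\qquad\zeta_s=X_s-LX_{s-1}\ \ (1\le s\le\ell),\qquad\zeta_s=X_s-LX_{s-d}\ \ (\ell<s\le J).
$$
Consider paths satisfying
$$
\|\mathbf X_s\|\le\eta c_s/2\ \ (0\le s\le J),\qquad X_s\ge X_{s-d+1}+2b\ \ (\ell\le s<J). \tag{13}
$$
On the ball of radius $b$ around $\mathbf Y_s$, the function $F_s$ then equals the affine function $c_{s+1}-e_{s+1}+Lx_{i(s)}$. This is positive because $\eta\le1/(2L)$, and mollification leaves it unchanged. Hence $\epsilon_s=e_s+\zeta_s$ for $s\ge1$, while $\epsilon_0=e_0+\zeta_0-f_\flat(\mathbf Y_{-1})$. Since $0\le f_\flat\le T\le a$, a path with $X_0\ge0$ has density at least $\prod_{s=0}^J\phi(e_s+\zeta_s)$, where $\phi$ is the standard normal density.

Put
$$
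\delta=\frac{\theta-1}{4(\theta+1)},\qquad\tau=1+2\sqrt{\log J},\qquad\rho=\frac{L(\tau+2b)}{\delta},\qquad z_s=\rho\theta^{s-\ell}.
$$
Then $z_s=Lz_{s-d}$, and $\delta z_s\ge\tau+2b$ for $s>\ell-d$. Fix an endpoint with $|X_s-z_s|\le\delta z_s$ for $J-d<s\le J$. The corresponding values of $\mathbf Y_J$ contain a cube $V$ of side $\theta^{J-\ell}$, whose volume is $L^{J-\ell}$.

We integrate over the paths with this endpoint for which $X_0,\ldots,X_{\ell-d}\in[0,1]$ and $\zeta_{\ell+1},\ldots,\zeta_J\in[-\tau,\tau]$. The backward recursion $X_{s-d}=(X_s-\zeta_s)/L$ gives
$$
|X_s-z_s|\le\delta z_s+\tau\le2\delta z_s\qquad(\ell-d<s\le J).
$$
For $s\ge\ell$ it follows that
$$
X_s-X_{s-d+1}\ge\big(\theta(1-2\delta)-(1+2\delta)\big)z_{s-d+1}=\tfrac{\theta-1}{2}z_{s-d+1}\ge2b.
$$
Also $\rho=o(a)$. So these paths satisfy (13), and in particular $V\subset U_J$.

For the first $\ell+1$ factors of the density, the cross term telescopes, and we have
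$$
\sum_{s=0}^\ell e_s\zeta_s=aL^{-\ell}X_\ell\le1,\qquad\sum_{s=0}^\ell e_s^2\le va^2,\qquad\sum_{s=0}^\ell\zeta_s^2\le C(\ell+\rho^2)\le C\log J.
$$
Their product is therefore at least $J^{-C}e^{-va^2/2}$.

Replacing the variables $(X_{\ell-d+1},\ldots,X_{J-d})$ by $(\zeta_{\ell+1},\ldots,\zeta_J)$ is a triangular change that contributes the factor $L^{-(J-\ell)}$. Since $e_s\le1$ for $s>\ell$, the remaining factors integrate to at least $1-2J\cdot J^{-2}\ge1/2$. Together with (7), this gives the bound $\underline p$. ∎

### A.6 Proof of Lemma 3.6

Let $p=e^{-C_\beta J}=L^{-\kappa J}$ and $\nu=L^{J-\ell}$. Define $h\le1$ by $h^{2r+d}=\nu/(np)$. The cube $V$ contains $m\ge2^{-d}\nu h^{-d}$ disjoint cubes $V_k=\mathbf y_k+(0,h)^d$.

Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)^d$, and put
$$
\chi_k(\mathbf y)=h^r\chi\Big(\frac{\mathbf y-\mathbf y_k}h\Big),\qquad g_\omega=\sum_{k=1}^m\omega_k\chi_k,\qquad\omega\in\{0,1\}^m.
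$$
We scale $\chi$ down so that $\|\chi\|_\infty\le2^{-d/2-2}$, and so that every sum of disjointly supported bumps of this form, with widths at most one, satisfies A1 with $M/2$.

Write $\pi_\omega=\pi_{f_\omega}$, and let $\omega^k$ be $\omega$ with coordinate $k$ flipped. Let $t_k(\omega)$ be the total variation distance between the laws of the data under $\omega$ and $\omega^k$. If both chains start from $\pi_\omega$, their Kullback–Leibler divergence is $\frac n2\int\chi_k^2d\pi_\omega$. By Lemma 3.5(2), $d_{TV}(\pi_\omega,\pi_{\omega^k})=o(1)$ uniformly, and $\pi_\omega(V)\le p$. The inequalities of Pinsker and Jensen now give, for every $\omega$,
$$
\frac1m\sum_{k}t_k(\omega)\le o(1)+\Big(\frac{n\|\chi\|_\infty^2h^{2r}p}{4m}\Big)^{1/2}\le o(1)+\frac18\le\frac14. \tag{14}
$$
Lemma 3.5(2) also gives $\pi_\omega(\mathcal R)\ge3/4$. By Lemma 3.5(3) and stationarity, $\pi_\omega$ has density at least $\underline p/2$ on $V$.

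*Estimation.* Let $\hat\omega_k\in\{0,1\}$ minimize $\int_{V_k}\min\{(\hat f-\hat\omega_k\chi_k)^2,1\}d\mathbf y$. The two possible values of this integral add up to at least $\frac12\int\chi_k^2$. So each wrong coordinate contributes at least $\frac18\underline p\int\chi_k^2$ to the loss.

By (14), the expected number of wrong coordinates, averaged over $\omega$, is at least $3m/8$. This number never exceeds $m$. Hence, for some $\omega$, it is at least $m/8$ with probability at least $1/4$. On that event the loss is at least $C^{-1}\underline p\,\nu h^{2r}\ge\Delta_2$.

*Prediction.* Let $\hat\mu$ be a median of $\hat F$, and let $\Phi$ be the standard normal distribution function. The loss is at least
$$
\big|\Phi(\hat\mu-f_\omega(\mathbf Y_n))-\tfrac12\big|\ge\tfrac13\min\{|\hat\mu-f_\omega(\mathbf Y_n)|,1\}.
$$
On $\{\mathbf Y_n\in V_k\}$, the losses under $\omega$ and $\omega^k$ therefore add up to at least $\chi_k(\mathbf Y_n)/3$.

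Let $n'=n-J-1$. Take the minimum of the two laws of the data up to time $n'$, restrict it to $\{\mathbf Y_{n'}\in\mathcal R\}$, and continue with the common paths of Lemma 3.5(3). Both laws of the full sample dominate the resulting measure. Under that measure, $\mathbf Y_n$ has density at least $(\frac34-t_k(\omega))\underline p$ on $V$.

Summing over $k$, averaging over $\omega$ and using (14), we find that the average risk is at least
$$
\frac{m\underline p}{12}\int\chi_1\ge C^{-1}\underline p\,\nu h^r\ge\Delta_1.\qquad∎
$$

### A.7 Proof of Theorem 3.7

Take $f_\flat=0$ and $N=N(\kappa)$, and let $J$ be the largest integer with $L^J\le N/(\log n)^d$. Then $J\asymp\log n$ and $n\ge L^{(1+\kappa)J}$. For large $n$, the functions $f_\omega$ of Lemma 3.6 belong to $\mathcal F_n$:

- A1 holds because $f^\circ$ and $g_\omega$ are smooth, have disjoint supports, and each satisfy A1 with $M/2$.
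- A2 follows from Lemmas 3.4 and 3.5(1).
- A3 holds because $\|f_\omega\|_\infty\le2a\theta^J\le2aB_n/\log n$ and $a=O(\sqrt{\log n})$.

Lemma 3.6 thus gives, up to logarithms, the lower bound
$$
N^{-\kappa}(N^{1+\kappa}/n)^{q\gamma}=n^{-q\gamma}N^{q\gamma-\kappa(1-q\gamma)}, \tag{15}
$$
with $q=2$ for $\mathcal T_n$ and $q=1$ for $\mathcal P_n$.

We also need the classical lower bound $n^{-q\gamma}$. Repeat Section A.6 with $f^\circ=0$, $V=[0,1]^d$, $p=\nu=1$ and $\mathcal R=\mathbb R^d$, so that $h^{2r+d}=1/n$. Every $d$-step transition law is within $dh^r/2$ of $N(0,I_d)$ in total variation. Hence the stationary laws are within $o(1)$ of each other, and (4) gives $\beta(j)\le(dh^r)^{\lceil j/d\rceil}$, which implies A2 for large $n$. The $d$-step transition densities have a common positive lower bound on $V$. This replaces Lemma 3.5(3), with $n'=n-d$, and the argument gives a constant times $h^{qr}=n^{-q\gamma}$.

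The larger of this bound and (15) is $\psi_q(\kappa)$. For integer $L$ we have $\bar\kappa=\kappa$, so Theorem 3.3 gives the matching upper bounds.

Finally, let $K\le1/(2r+d)$. Then $B_n^d/n\le n^{-2\gamma}$, and so $\mathcal E_n\approx\psi_2(\kappa)$. If $\kappa<2r/d$, then $Kd<1/(1+\kappa)$ and $N=B_n^d$. If $\kappa\ge2r/d$, then $\psi_2(\kappa)=n^{-2\gamma}$. In both cases $\psi_2(\kappa)$ equals (2). ∎

### A.8 Proof of Theorem 3.8

We add ladders one at a time. Fix $\sigma_0\in(0,1)$ with $\sigma_0/(1-\sigma_0)\le C_\beta'$, and let $f^{(0)}=0$ and $n_0=J_0=1$.

At step $i$, apply Lemma 3.6 to $\hat F_{n_i}$, with background $f_\flat=f^{(i-1)}$, a large $J=J_i$, and $n_i=\lceil L^{(1+\kappa)J_i}\rceil$. Let $f^{(i)}$ be the function $f_\omega$ with the largest prediction risk, and let $U^{(i)}$ be the union of its new stages. During this step $T$ is fixed and $a\asymp\sqrt{J_i}$. By Lemmas 3.5 and 3.6, we can take $J_i$ so large that the following hold.

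1. The risk of $\hat F_{n_i}$ at $f^{(i)}$ is at least $n_i^{-\kappa/(1+\kappa)-1/i}$.
2. The two new triggers have total cost at most $2^{-i}\sigma_0$, and their window exceeds $J_{i-1}$.
3. The first coordinate of every point of $U^{(i)}$ exceeds the norm of every point of the earlier ladders.
4. $d_{TV}(\pi_{f^{(i)}},\pi_{f^{(i-1)}})+(n_{i-1}+1)\pi_{f^{(i)}}(U^{(i)})\le2^{-i}n_{i-1}^{-3}$.

The triggers of an earlier ladder remain valid when a later one is added. Indeed, by property 3, the state following a visit to a later ladder has a second coordinate too large to lie in an earlier one. So (11) still holds at the start of every run of the earlier ladder, and the rest of the proof of Lemma 3.5(1) uses $f$ only on that ladder. Lemma 3.4 and property 2 now give A2 for every $f^{(i)}$.

On each compact set the sequence $f^{(i)}$ is eventually constant. Its limit $f_0$ is the sum of the mollification by $\varphi_b$ of an $L$-Lipschitz function and a sum of disjointly supported bumps, and these two parts have disjoint supports. So $f_0$ is smooth and satisfies A1.

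By property 4, the finite-dimensional laws of the stationary series converge in total variation. The limit is a stationary solution of (3) with mean function $f_0$. It satisfies A2, because (4) is the total variation distance between the law of $(\mathbf Y_0,\mathbf Y_{j+d-1})$ and the product of its marginals.

The prediction loss is bounded by one. So property 4 also shows that step $i'>i$ changes the risk at sample size $n_i$ by at most $2^{-i'}n_i^{-3}$. The risk of $\hat F_{n_i}$ at $f_0$ is therefore at least $n_i^{-\kappa/(1+\kappa)-1/i}-n_i^{-3}$ for every $i$. ∎
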